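# Local Minimizers of the Value-Function Interior-Point Method for Bilevel Optimization without Nondegeneracy Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bilevel Trust-Region Interior-Point Method (BTRIPM) minimizes log-barrier functions of a relaxed value function constraint. Its convergence theorem requires a positive definite lower-level Hessian, a continuous lower-level solution, strict complementarity, a second-order condition, and sufficiently many barrier updates per relaxation level. We remove these requirements for almost every Tikhonov perturbation of the lower level and almost every linear perturbation of the upper level. The data may be real analytic or, more generally, smooth and definable. For small relaxation parameter $\mu$ and barrier parameter $\tau$, the local minimizers of the barrier problem in a bounded region correspond one-to-one to those of the bilevel problem. All of them are strict, and corresponding points are at distance $O(\sqrt\mu+\tau)$. This holds even when the lower level has a continuum of solutions and a nonsmooth value function at the limit. Examples show that the rate is sharp and that neither perturbation can be omitted.

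## 1 Introduction

Bilevel optimization (BLO) constrains some of its variables to solve a second optimization problem. We study

$$\min_{x\in\mathcal X,\ y\in\mathbb R^n}F(x,y)\quad\text{s.t.}\quad y\in\operatorname{argmin}_z f(x,z),\tag{1}$$

where $\mathcal X=\{x\in\mathbb R^m:c_i(x)\ge0,\ i\in[\kappa]\}$. Neither the upper-level (UL) objective $F$ nor the lower-level (LL) objective $f$ is assumed convex.

Value function methods replace the LL constraint by $f(x,y)\le f^*(x)+\mu$, where $f^*(x)=\inf_zf(x,z)$. The resulting subproblems are nonconvex and are solved only locally. We ask whether their local minimizers approach local minimizers of (1), and how fast.

### 1.1 Related Work

Convergence of *global* minimizers is known for the relaxation [15] and for a barrier version of it [16]. The closest work on *local* minimizers is the BTRIPM paper [1]. Its Theorem 3.5 assumes the following at a limit $(\bar x,\bar y)$ of local minimizers of the relaxations:

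- $\partial^2_{yy}f(\bar x,\bar y)\succ0$, and a continuous selection of LL solutions passes through $(\bar x,\bar y)$;
- the active UL constraint gradients are linearly independent;
- strict complementarity holds, and the second-order constants of the relaxations have a positive upper limit.

It concludes that, if the number $T_k$ of barrier updates at level $k$ is large enough, a subsequence of barrier minimizers tends to a strict local minimizer. Its rate bounds the gradient of a Lagrangian.

Other guarantees either restrict the lower level or stop short of local optimality for (1). Second-order stationarity is obtained in [4, 21] for strongly convex lower levels. Under a Polyak–Łojasiewicz condition, Shen and Chen [20] show that local solutions of a penalty problem solve a relaxed problem locally. Alcantara et al. [2] compute KKT points at a fixed relaxation level. Bai et al. [3] prove C- and M-stationarity of limits for gap function reformulations. Yang et al. [22] prove Clarke stationarity for a randomized penalty method with a definable, locally Lipschitz hyperobjective. Bolte et al. [6] assume that all LL critical points are nondegenerate, and show that this property is not dense. The generic structure of (1) itself is studied in [10, 13].

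For a *single* semialgebraic function, Drusvyatskiy et al. [12] prove that a generic linear perturbation leaves finitely many critical points, with quadratic growth at local minimizers. We need such conclusions uniformly along a family of problems whose multipliers can diverge.

### 1.2 Our Contributions

- We prove that, generically, the barrier problems and (1) have the same stationary points up to a small displacement, and that local minimizers correspond exactly to local minimizers. No complementarity, second-order or LL uniqueness condition is assumed.
- We bound the *distance* to a strict local minimizer by $O(\sqrt{\mu_k}+\tau_k+\delta_k)$, where $\delta_k$ is the subproblem tolerance. The bound holds for every late iterate, with $T_k=1$.
- We show that the order $\sqrt{\mu_k}+\tau_k$ is attained and that both perturbations are needed. We also give a problem covered by our theorem for which the hypotheses of [1] fail after every small perturbation of our type.

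Several tools are borrowed. Keeping the LL first-order condition beside the value function constraint goes back to [23]. Our proof that a constraint qualification is generic is a Sard-type argument in the spirit of [5]. Inequality (11) below is the equi-primal-lower-nice property of [14], and the associated Moreau envelope calculus follows [17]. Classifying stationary points by the Hessian of the envelope follows [9]. Lemma D.5 is a second-order relative of the results on gradient limits in [19].

**Notation.** Write $w=(x,y)\in\mathbb R^N$ with $N=m+n$. Throughout, $F,c\in C^2$ and $f\in C^4$. The gap $\Delta(w)=f(x,y)-f^*(x)$ is lower semicontinuous, and the feasible set of (1) is
$$\mathcal M=\{w:\Delta(w)=0,\ c(x)\ge0\}.$$
The symbol $\nabla$ denotes the gradient in $w$, and $\partial\Delta$ is the Clarke subdifferential. Constants $C$ may change from line to line but never depend on $k$. Proofs are in the appendix.

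## 2 The Barrier Problems and Regular Points

Let $\mu_k>0$ and $\tau_k\ge0$ tend to zero, and put $\varepsilon_k=\sqrt{\mu_k}+\tau_k$. Up to an additive constant, the barrier function of [1] is

$$g_k(w)=F(w)-\tau_k\ln\Big(1-\frac{\Delta(w)}{\mu_k}\Big)-\tau_k\sum_{i=1}^\kappa\ln c_i(x),\tag{2}$$

with value $+\infty$ where a logarithm is undefined. If $\tau_k=0$, we let $g_k=F$ on $\{\Delta\le\mu_k,\ c\ge0\}$ and $+\infty$ elsewhere. This covers the relaxed problem itself. Similarly, $g_\infty=F$ on $\mathcal M$ and $+\infty$ elsewhere. For $v\in\mathbb R^N$, set $g_k^v(w)=g_k(w)-v^Tw$.

For finite $k$ and $w\in\operatorname{dom}g_k$, let $D_k(w)$ consist of the vectors

$$\nabla F(w)+\lambda\xi-\sum_i\gamma_i\nabla c_i(x),\tag{3}$$

where
$$\xi\in\partial\Delta(w),\qquad \lambda,\gamma_i\ge0,\qquad\lambda(\mu_k-\Delta(w))=\gamma_ic_i(x)=\tau_k.$$
We use this only where $\Delta$ is locally Lipschitz. For $w\in\mathcal M$, let $D_\infty(w)=\nabla F(w)+\widehat N_{\mathcal M}(w)$, where $\widehat N_{\mathcal M}$ is the polar of the Bouligand tangent cone.

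A point $w$ is *$\delta$-stationary* for $g_k^v$ if some $v'\in D_k(w)$ has $\|v'-v\|\le\delta$. It is *stationary* if this holds with $\delta=0$. For $k=\infty$ this is B-stationarity for (1) with objective $F-v^Tw$.

We analyze the outer iteration with one subproblem per level. The inner solver may be any method that returns $w_k$ with

$$w_k\ \text{$\delta_k$-stationary for }g_k^v,\qquad g_k^v(w_k)\le\inf_{\|w-w_k\|\le r_k}g_k^v(w)+\delta_kr_k,\tag{4}$$

where $0<r_k\to0$ and $\delta_k/r_k\to0$. Exact local minimizers, as used in [1], correspond to $\delta_k=0$ and small $r_k$.

**Assumption 2.1.** The restrictions of $F,f,c$ to each ball, and the maps $k\mapsto\mu_k,\tau_k$ for real $k\ge1$, are definable in one o-minimal structure on the real field containing $\exp$.

This holds for all real analytic data with geometric or polynomial schedules, using the structure $\mathbb R_{\mathrm{an},\exp}$ [11]. In particular, it covers the objective functions in all experiments of [1].

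We next describe $\mathcal M$ by a system for which a constraint qualification can hold. Fix $R>0$ and let $Z=[-R,R]\times\{\theta\in\mathbb R^n:\|\theta\|=1\}$. For $\zeta=(r,\theta)\in Z$, define
$$e(w)=\partial_yf(w),\qquad G_\zeta(w)=\int_0^1(1-s)\,\theta^T\partial^2_{yy}f(x,y+sr\theta)\,\theta\,ds.$$
The derivatives of $G_\zeta(w)$ in $(w,r)$ up to order two are jointly continuous. Taylor's formula gives

$$p_\zeta(w):=f(x,y+r\theta)-f(x,y)=r\,\theta^Te(w)+r^2G_\zeta(w).\tag{5}$$

Put $G_i=c_i$ for $i\in[\kappa]$ and $I=Z\sqcup[\kappa]$, and consider the system

$$e(w)=0,\qquad G_\zeta(w)\ge0\quad(\zeta\in I).\tag{6}$$

**Definition 2.2.** A point $\bar w\in\mathcal M$ is *regular* if the following hold for some $R>0$.

- **(R1)** For all $w$ near $\bar w$, the function $f(x,\cdot)$ has a global minimizer within distance $R$ of $y$.
- **(R2)** System (6) satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ) at $\bar w$. That is, the Jacobian $\partial e(\bar w)\in\mathbb R^{n\times N}$ has rank $n$, and some $d\in\ker\partial e(\bar w)$ has $\nabla G_\zeta(\bar w)^Td>0$ whenever $G_\zeta(\bar w)=0$.

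Under (R1), $\Delta=\max_{\zeta\in Z}(-p_\zeta)$ near $\bar w$. Hence $\Delta$ is Lipschitz there, and (6) describes $\mathcal M$ there. Regularity allows a singular LL Hessian and infinitely many LL solutions. It can be arranged by replacing $f$ with
$$f_{a,t}(x,y)=f(x,y)+a^Ty+t\|y\|^2.$$

**Proposition 2.3.** *Let Assumption 2.1 hold. Suppose that $f$ is bounded below on $B\times\mathbb R^n$ for each bounded $B$, and that $c\ge0$ satisfies MFCQ at every point of $\mathcal X$. Then, for almost every $(a,t)\in\mathbb R^n\times(0,\infty)$, every feasible point of (1) with LL objective $f_{a,t}$ is regular.*

## 3 Theoretical Investigations

We first compare the barrier problems with (1) near regular points. This step does not perturb $f$.

**Theorem 3.1.** *Let Assumption 2.1 hold. For almost every $v\in\mathbb R^N$, the following is true for every compact set $K$ such that all points of $K\cap\mathcal M$ are regular.*

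*The function $g_\infty^v$ has finitely many stationary points $w_\infty^1,\dots,w_\infty^J$ in $K$. There are $C,\sigma,\bar r,\bar\delta,\bar k>0$ such that, for all $k\in[\bar k,\infty]$ and with $\varepsilon_\infty=0$:*

1. *The function $g_k^v$ has exactly one stationary point $w_k^j$ within distance $\bar r$ of $w_\infty^j$, and $\|w_k^j-w_\infty^j\|\le C\varepsilon_k$.*
2. *For $\delta\le\bar\delta$, every $\delta$-stationary point of $g_k^v$ in $K$ is within $C\delta$ of some $w_k^j$.*
3. *If $w_\infty^j$ is a local minimizer of $g_\infty^v$, then*
$$g_k^v(w)\ge g_k^v(w_k^j)+\sigma\|w-w_k^j\|^2\qquad\text{whenever }\|w-w_k^j\|\le\bar r.$$
4. *If $w_\infty^j$ is not a local minimizer of $g_\infty^v$, then*
$$\inf_{\|w-w_k^j\|\le r}g_k^v(w)\le g_k^v(w_k^j)-\sigma r^2\qquad\text{for all }0<r\le\bar r.$$

Parts 2 and 4 exclude spurious local minimizers. Combining the theorem with Proposition 2.3 gives our main result.

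**Theorem 3.2.** *Let the hypotheses of Proposition 2.3 hold. For almost every $(a,t)\in\mathbb R^n\times(0,\infty)$, and then for almost every $v\in\mathbb R^N$, consider (1) with objectives $F-v^Tw$ and $f_{a,t}$. Its set $\mathcal L$ of local minimizers has the following properties.*

1. *Every bounded set contains finitely many points of $\mathcal L$. Each is strict, has quadratic growth, and is the limit of a locally unique sequence of local minimizers of $g_k^v$.*
2. *Every bounded sequence satisfying (4) obeys*
$$\operatorname{dist}(w_k,\mathcal L)=O\big(\sqrt{\mu_k}+\tau_k+\delta_k\big).$$
*This includes every bounded sequence of local minimizers, with $\delta_k=0$. If also $\|w_{k+1}-w_k\|\to0$, the whole sequence converges to one point of $\mathcal L$ at this rate.*
3. *If $\mathcal X$ is compact, boundedness is automatic. For all large $k$, the correspondence in part 1 is then a bijection between $\mathcal L$ and the set of all local minimizers of $g_k^v$.*

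For the schedule $\mu_k=\mu_0u^{-k}$, $\tau_k=\tau_0\eta^{-k}$ of [1] with $T_k=1$, exact local minimizers have error $O(u^{-k/2}+\eta^{-k})$.

Under the LL assumptions of [1], our estimates also remove the condition on $T_k$ with no perturbation and no definability.

**Proposition 3.3.** *Let $\bar w\in\mathcal M$ satisfy the first two conditions listed in Section 1.1. Then $\bar w$ is regular. For large $k$ and $\delta\le1$, every $\delta$-stationary point $w$ of $g_k$ near $\bar w$ has uniformly bounded multipliers $b$ and $\gamma\ge0$ with*
$$\Big\|\nabla F(w)-\partial e(w)^Tb-\sum_i\gamma_i\nabla c_i(x)\Big\|\le\delta+C\sqrt{\mu_k},\qquad\|e(w)\|\le C\sqrt{\mu_k},\qquad\gamma_ic_i(x)=\tau_k.$$
*If $\bar w$ is a strict local minimizer of (1), then $g_k$ has local minimizers $w_k$, for all large $k$, with $w_k\to\bar w$.*

## 4 Toy Examples

**The rate is sharp.** Let $m=n=1$, $F=x+y$, $c=x$ and $f=y^2$. For small $(a,t,v)$, the solution is $(0,y_0)$ with $y_0=-a/(2+2t)$. Put $\beta=(1-v_2)/\sqrt{1+t}$. The minimizer of $g_k^v$ satisfies
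$$x_k=\frac{\tau_k}{1-v_1},\qquad\sqrt{1+t}\,(y_k-y_0)=\frac{\tau_k}\beta-\sqrt{\frac{\tau_k^2}{\beta^2}+\mu_k}.$$
The error is therefore $\Theta(\sqrt{\mu_k}+\tau_k)$ for every schedule.

**The LL perturbation is needed.** Let $\mathcal X=\mathbb R$, $F=x^2+y$, $f=x^2y^2+y^4$ and $\tau_k=\mu_k^{1/4}$. Then $\mathcal M=\{y=0\}$, and the only stationary point of $g_\infty^v$ is $(v_1/2,0)$. Substituting $w=\tau_k\hat w$ gives
$$g_k^v(w)/\tau_k=\tau_k\hat x^2+\hat y-v^T\hat w-\ln(1-\hat x^2\hat y^2-\hat y^4).$$
At $\tau_k=0$ and $v=0$, the right side has a critical point $(0,\hat y_0)$ with $-1<\hat y_0<0$. Its Hessian there is diagonal and positive definite. By the implicit function theorem, this local minimizer persists for small $(\tau_k,v)$. Thus, for every small $v$ with $v_1\ne0$, local minimizers of $g_k^v$ converge to the nonstationary point $(0,0)$.

**The UL perturbation is needed.** Let $F=x^3+y$, $c=1+x$, $f=y^2$, $v=0$ and $\tau_k>0$. For every $(a,t)$ the barrier function is separable. Its $x$-part $x^3-\tau_k\ln(1+x)$ has a local minimizer $x_k\sim\sqrt{\tau_k/3}$. The limit $x=0$ is not locally optimal.

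**LL degeneracy can survive both perturbations.** Let $m=n=2$, $\mathcal X=\mathbb R^2$, and
$$F=\|y-(\tfrac12,0)\|^2,\qquad f=(\|y\|^2-1)^2+x^Ty.$$
For $f_{a,t}$ with small $t$, direct expansion gives
$$e=(4\|y\|^2-4+2t)y+x+a,\qquad G_{(r,\theta)}=2\|y\|^2-2+t+(2\theta^Ty+r)^2.$$
Hence $\mathcal M=\{e=0,\ \|y\|^2\ge1-t/2\}$. Every feasible point is regular: take $d_y=y$ and solve $\partial e\,d=0$ for $d_x$.

Without perturbation, the minimizer is $x=0$, $y=(1,0)$. The constraint on $\|y\|^2$ has a positive multiplier there, and the second-order sufficient condition holds. So for all small $(a,t,v)$ a local minimizer remains on $\|y\|^2=1-t/2$, where $x=-a$.

At this point the LL solutions form a circle, the LL Hessian is singular, and $f^*$ is not differentiable. The point is not even a KKT point of the auxiliary problem $\min\{F-v^Tw:e=0\}$ used in [1]. Theorem 3.2 nevertheless applies.

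## 5 Conclusion and Discussion

After two arbitrarily small perturbations, the value function barrier reproduces exactly the local minimizers of a bilevel problem, with sharp error $O(\sqrt\mu+\tau)$.

The result has three limitations. It concerns the perturbed problem, and its constants depend on the perturbation and the schedule. It uses definability and one more derivative of $f$ than [1]. Finally, like the analysis in [1], it assumes exact values of $f^*$ and does not bound the work of the inner solver, which here must handle a possibly nonsmooth barrier.

## References

[1] Anonymous. A trust-region interior-point method for bilevel optimization. Manuscript.

[2] Alcantara, J. H., Inoue, M., and Takeda, A. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.

[3] Bai, X., Zeng, S., and Zhang, J. Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772, 2026.

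[4] Bi, J., Li, J., Hong, M., and Zhang, S. On second-order methods for bilevel optimization. arXiv:2606.20534, 2026.

[5] Bolte, J., Hochart, A., and Pauwels, E. Qualification conditions in semialgebraic programming. *SIAM J. Optim.*, 28, 2018.

[6] Bolte, J., Le, Q.-T., Pauwels, E., and Vaiter, S. Bilevel gradient methods and the Morse parametric qualification condition. arXiv:2502.09074, 2025.

[7] Bonnans, J. F. and Shapiro, A. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[8] Clarke, F. H. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[9] Davis, D. and Drusvyatskiy, D. Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.*, 22, 2022.

[10] Dempe, S., Günzel, H., and Jongen, H. Th. On reducibility in bilevel problems. *SIAM J. Optim.*, 20, 2009.

[11] van den Dries, L. and Miller, C. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

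[12] Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26, 2016.

[13] Jongen, H. Th. and Shikhman, V. Bilevel optimization: on the structure of the feasible set. *Math. Program.*, 136, 2012.

[14] Levy, A. B., Poliquin, R. A., and Thibault, L. Partial extensions of Attouch's theorem with applications to proto-derivatives of subgradient mappings. *Trans. AMS*, 347, 1995.

[15] Lin, G.-H., Xu, M., and Ye, J. J. On solving simple bilevel programs with a nonconvex lower level program. *Math. Program.*, 144, 2014.

[16] Liu, R., Liu, X., Yuan, X., Zeng, S., and Zhang, J. A value-function-based interior-point method for non-convex bi-level optimization. *ICML*, 2021.

[17] Poliquin, R. A. and Rockafellar, R. T. Prox-regular functions in variational analysis. *Trans. AMS*, 348, 1996.

[18] Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 1998.

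[19] Schechtman, S. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272, 2024.

[20] Shen, H. and Chen, T. On penalty-based bilevel gradient descent method. *ICML*, 2023.

[21] Yang, S., Liu, C., Chen, L., and Lui, J. C. S. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431, 2026.

[22] Yang, Z., Jiang, R., and Yue, M.-C. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051, 2026.

[23] Ye, J. J. and Zhu, D. New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches. *SIAM J. Optim.*, 20, 2010.

# Appendix

Appendix A lists the standard facts we use. Appendices B and C prove the results of Sections 2 and 3. The lemmas in Appendix D depend only on Appendix A and can be read first.

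## A Definitions and Standard Facts

Sets and maps described by first-order formulas in definable data are definable. We also use the following facts [11].

- **(O1)** A definable function of a real variable $k$ is eventually monotone.
- **(O2)** A definable set with empty interior is nowhere dense and Lebesgue null.
- **(O3)** A definable set-valued map with nonempty values has a definable selection.
- **(O4)** A definable map on an open set is $C^2$ outside a relatively closed definable set with empty interior. A definable function on $Q\times[k_0,\infty)$, with $Q$ open and nonempty, is $C^2$ on $Q'\times(k_1,\infty)$ for some ball $Q'\subset Q$ and some $k_1$. Both statements follow from $C^2$ cell decomposition.

A *combination* is a finite sum
$$\ell=b^Te+\sum_j\omega_jG_{\zeta_j},\qquad b\in\mathbb R^n,\quad\omega_j\ge0,\quad\zeta_j\in I,$$
regarded together with its coefficients. Its size is $|\ell|=\|b\|+\sum_j\omega_j$. On a fixed ball, $\ell$ and its first two derivatives are bounded by $C|\ell|$.

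- **(N1)** Where $\Delta=\max_Z(-p_\zeta)$ locally, $\partial\Delta(w)$ is the convex hull of the vectors $-\nabla p_\zeta(w)$ with $p_\zeta(w)=-\Delta(w)$ [18, Theorem 10.31].
- **(N2)** If (6) describes $\mathcal M$ near $w\in\mathcal M$ and satisfies MFCQ at $w$, then $\widehat N_{\mathcal M}(w)$ consists of the vectors $-\nabla\ell(w)$ for combinations with $\ell(w)=0$. This is the KKT theorem of semi-infinite programming [7, Section 5.4].
- **(N3)** At a local minimizer of a locally Lipschitz program with inequality constraints, a nontrivial nonnegative linear combination of Clarke subgradients of the objective and the active constraints vanishes [8, Theorem 6.1.1].

## B Proof of Section 2

*Proof of Proposition 2.3.* For $t>0$, the function $f_{a,t}(x,\cdot)$ is coercive, locally uniformly in $x$. Thus (R1) holds at each feasible point for all large integers $R$. Passing from $f$ to $f_{a,t}$ replaces $e$ by $e+a+2ty$, and replaces $G_\zeta$ by $G_\zeta+t$ for $\zeta\in Z$.

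Fix an integer $R$. Let $\mathcal B_R$ be the set of $(a,t)$ for which the perturbed system (6) has a solution $w$, with $\|w\|\le R$, at which MFCQ fails. By (5), $G_\zeta$ is a difference quotient for $r\ne0$, and it equals $\frac12\theta^T\partial^2_{yy}f\,\theta$ for $r=0$. Hence $\mathcal B_R$ is definable. By (O2), it suffices to show that it has empty interior.

Suppose otherwise. By (O3) and (O4), there is a $C^1$ choice $w(a,t)$ of such solutions on an open set. Fix $(a_0,t_0)$ in this set and put $w_0=w(a_0,t_0)$. Since MFCQ fails, some combination of nonzero size, involving only active constraints, has zero gradient at $w_0$. This is immediate if the equality Jacobian is rank deficient. Otherwise it follows by separation, applied to the compact convex hull of the active gradients projected onto the kernel of that Jacobian.

Keep the coefficients of this combination fixed, and evaluate it at $w=w(a,t)$:
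$$\chi(a,t)=b^T\big(e(w)+a+2ty\big)+\sum_{\zeta_j\in Z}\omega_j\big(G_{\zeta_j}(w)+t\big)+\gamma^Tc(x).$$
Feasibility gives $\chi\ge0$, and $\chi(a_0,t_0)=0$. So the derivative of $\chi$ vanishes at $(a_0,t_0)$. The terms containing the derivative of $w(a,t)$ sum to zero, because the combination has zero gradient at $w_0$. What remains is
$$b=0,\qquad 2b^Ty_0+\sum_j\omega_j=0.$$
Thus $\omega=0$, $\gamma\neq0$ and $\sum_i\gamma_i\nabla c_i(x_0)=0$. This contradicts MFCQ for $\mathcal X$. ∎

## C Proof of Section 3

### C.1 Proof of Theorem 3.1

**Step 1: the exceptional set and the rate.** Fix a regular point and an integer $L\ge1$. Lemma D.4 provides balls $W,Q,U$, a number $\rho$, and the envelopes
$$E_k(q)=\min_{w\in U}\Big\{g_k(w)+\frac\rho2\|w-q\|^2\Big\},\qquad q\in Q,$$
with unique minimizers $P_k(q)$. We call these data a *chart*, and use the quantities $\nu$, $H_k$ and $d_k$ of that lemma. All are definable jointly in $(q,k)$.

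Apply Lemma D.5 to $E_k$, which tends to $E_\infty$ pointwise. Apply it also to $\arctan(H_k/\varepsilon_k)$, which has a finite pointwise limit by (O1). Let $\Sigma\subset Q$ be the union of the two exceptional sets and the set where $\nu$ is not locally constant. It is relatively closed and null.

Fix $q\in Q\setminus\Sigma$. The gradient of $\arctan(H_k/\varepsilon_k)$ at $q$ converges, so for large $k$
$$\frac{\|\nabla H_k(q)\|}{\varepsilon_k}\le C\Big(1+\frac{H_k(q)^2}{\varepsilon_k^2}\Big).$$
Since $\nu$ is locally constant, $\|\nabla H_k(q)\|=\rho\,d_k(q)$. By (14), the ratio $X_k=d_k(q)/\varepsilon_k$ therefore satisfies
$$X_k\le C\big(1+\ln(1+X_k)\big)^2.$$
This forces $X_k$ to be bounded. Hence

$$\|\nabla E_k(q)-\nabla E_\infty(q)\|=O(\varepsilon_k)\qquad\text{for each }q\in Q\setminus\Sigma.\tag{7}$$

Exclude all $v\in\nabla E_\infty(\Sigma)$, and all critical values of the $C^1$ map $\nabla E_\infty$ on $Q\setminus\Sigma$. The first set is null because $\nabla E_\infty$ is Lipschitz. The second is null by Sard's theorem.

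For each $L$, countably many of the balls $W$ cover all regular points. Taking the union over these charts and over $L$, we exclude only a null set. Fix $v$ outside it, and use the charts for one $L\ge\|v\|+1$.

**Step 2: localization.** Let $k_i\to\infty$, allowing $k_i=\infty$. Suppose that $w_i\in K$, $v_i\in D_{k_i}(w_i)$, $w_i\to w$ and $v_i\to v$. Lower semicontinuity of $\Delta$ gives $w\in K\cap\mathcal M$, so $w$ lies in the ball $W$ of some chart.

In that chart, the maps $\nabla E_k$ are uniformly Lipschitz and converge on a dense set. They therefore converge locally uniformly to $\nabla E_\infty$. By (13), $v\in D_\infty(w)$.

Two consequences follow. The stationary points of $g_\infty^v$ in $K$ form a compact set. Also, any neighborhood of this set contains all $\delta$-stationary points of $g_k^v$ in $K$, once $k$ is large and $\delta$ is small.

**Step 3: parts 1 and 2.** Let $w_\infty\in K$ be stationary for $g_\infty^v$. In a chart with $w_\infty\in W$, put $q_\infty=w_\infty+v/\rho$. Then $\nabla E_\infty(q_\infty)=v$. By the choice of $v$, we have $q_\infty\notin\Sigma$, and $A=\nabla^2E_\infty(q_\infty)$ is invertible.

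Let $4\beta$ be the smallest absolute value of an eigenvalue of $A$. By $C^2$ convergence, there is a closed ball $Q'$ centered at $q_\infty$ with

$$\|\nabla^2E_k(q)-A\|\le\beta\qquad\text{for }q\in Q'\text{ and all large }k\le\infty.\tag{8}$$

It follows that

$$\|\nabla E_k(q)-\nabla E_k(q')\|\ge3\beta\|q-q'\|\qquad(q,q'\in Q').\tag{9}$$

The map $q\mapsto q-A^{-1}(\nabla E_k(q)-v)$ is $\frac14$-Lipschitz on $Q'$. By (7), it moves $q_\infty$ by $O(\varepsilon_k)$. For large $k$ it thus maps $Q'$ into itself and has a unique fixed point $q_k$, with $\|q_k-q_\infty\|=O(\varepsilon_k)$.

By (13), the point $\hat w_k=q_k-v/\rho=P_k(q_k)$ is the unique stationary point of $g_k^v$ in a fixed neighborhood of $w_\infty$. The case $k=\infty$ shows that $w_\infty$ is isolated. Compactness then gives finiteness, and part 1 follows with $w_k^j=\hat w_k$.

Now let $w$ be near $w_\infty$, and let $v'\in D_k(w)$ satisfy $\|v'-v\|\le\delta$ with $\delta$ small. Then $q'=w+v'/\rho$ lies in $Q'$ and $\nabla E_k(q')=v'$. By (9),
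$$\|w-\hat w_k\|\le\Big(\frac1{3\beta}+\frac1\rho\Big)\delta.$$
Together with Step 2, this proves part 2.

**Step 4: parts 3 and 4.** Completing the square gives
$$\widetilde E_k(q):=E_k(q)-v^Tq+\frac{\|v\|^2}{2\rho}=\min_{w\in U}\Big\{g_k^v(w)+\frac\rho2\Big\|w+\frac v\rho-q\Big\|^2\Big\}.$$
Consequently,
$$g_k^v(w)\ge\widetilde E_k(w+v/\rho),\qquad g_k^v(P_k(q))\le\widetilde E_k(q),\qquad g_k^v(\hat w_k)=\widetilde E_k(q_k).$$
Also $\nabla\widetilde E_k(q_k)=0$.

If $A\succ0$, the first inequality and (8) give
$$g_k^v(w)\ge g_k^v(\hat w_k)+\tfrac{3\beta}2\|w-\hat w_k\|^2$$
on a ball of fixed radius.

Otherwise, let $z$ be a unit eigenvector of $A$ with negative eigenvalue. For $r$ below a fixed threshold, put $w=P_k(q_k+rz/2)$. Since $P_k$ is $2$-Lipschitz, $\|w-\hat w_k\|\le r$. The second inequality and (8) give
$$g_k^v(w)\le g_k^v(\hat w_k)-\tfrac{3\beta}8r^2.$$

Both estimates include $k=\infty$. Hence $A\succ0$ exactly when $w_\infty$ is a local minimizer. Taking common constants for the finitely many stationary points completes the proof. ∎

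### C.2 Proof of Theorem 3.2

Choose $(a,t)$ by Proposition 2.3 and then $v$ by Theorem 3.1. Every feasible point is regular, so Theorem 3.1 applies to every compact $K$.

For large $k$, the set $K\cap\operatorname{dom}g_k$ lies in any prescribed neighborhood of $K\cap\mathcal M$. By Lemma D.3, local minimizers of $g_k^v$ in $K$ are then stationary. They satisfy (4) with $\delta_k=0$ and small $r_k$. Part 1 now follows from Theorem 3.1(1) and (3).

For part 2, let $K$ contain the sequence. For large $k$, Theorem 3.1(2) gives $j=j(k)$ with $\|w_k-w_k^j\|\le C\delta_k$. Suppose that $w_\infty^{j(k)}\notin\mathcal L$ for infinitely many $k$. Inequality (11) at $w_k^j$ gives
$$g_k^v(w_k)\ge g_k^v(w_k^j)-C\delta_k^2.$$
The ball of radius $r_k$ about $w_k$ eventually contains the ball of radius $r_k/2$ about $w_k^j$. Thus (4) and Theorem 3.1(4) imply
$$\sigma r_k^2/4\le\delta_kr_k+C\delta_k^2.$$
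This contradicts $\delta_k/r_k\to0$. So $w_\infty^{j(k)}\in\mathcal L$ eventually, and the rate follows from Theorem 3.1(1). If the steps tend to zero, $j(k)$ is eventually constant.

For part 3, compactness of $\mathcal X$ and uniform coercivity of $f_{a,t}$ place the domains of all late $g_k$ in one compact set $K$. By Theorem 3.1(2) with $\delta=0$, the points $w_k^j$ are all the stationary points of $g_k^v$. Parts 3 and 4 of that theorem identify the local minimizers among them. ∎

### C.3 Proof of Proposition 3.3

Choose $R$ so small that $\partial_{yy}^2f(\bar x,z)\succ0$ for $\|z-\bar y\|\le R$. Then the functions $G_\zeta$, $\zeta\in Z$, have a common positive lower bound near $\bar w$. The continuous selection gives (R1). For (R2), choose $d_x$ by linear independence of the active UL gradients, and solve $\partial e(\bar w)d=0$ for $d_y$.

At a $\delta$-stationary point $w$, the proof of Lemma D.3 produces a combination
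$$\ell=b^Te+\sum_{\zeta_j\in Z}\omega_jG_{\zeta_j}+\gamma^Tc$$
with $|\ell|\le C$, $\|\nabla F(w)-\nabla\ell(w)\|\le\delta$ and $\gamma_ic_i(x)=\tau_k$. Its first two terms sum to $-\lambda\Delta(w)\le0$ at $w$. Therefore $\sum_j\omega_j\le C\|e(w)\|$, and $\|e(w)\|\le C\sqrt{\mu_k}$ by Lemma D.2. Deleting the terms $\omega_jG_{\zeta_j}$ gives the residual bound.

Finally, suppose $\bar w$ is the unique minimizer of $F$ on $\mathcal M\cap U'$, for a small closed ball $U'$ centered at $\bar w$. Let $w_k$ minimize $g_k$ on $U'$. We have $g_k\ge F-C\tau_k$ on $U'$, and Lemma D.2 with $\tau=\tau_k$ gives $\min_{U'}g_k\le F(\bar w)+o(1)$. Every limit point of $w_k$ thus lies in $\mathcal M\cap U'$ and has objective at most $F(\bar w)$. Hence $w_k\to\bar w$, and $w_k$ is eventually interior to $U'$. ∎

## D Affiliated Lemmas

In Lemmas D.1–D.4, $\bar w$ is regular and $U$ is a sufficiently small closed ball centered at $\bar w$. These four lemmas do not use definability.

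By (R2) and compactness of $I$, there are $M,\alpha>0$ with

$$\nabla G_\zeta(\bar w)^Td+MG_\zeta(\bar w)\ge2\alpha\qquad(\zeta\in I).\tag{10}$$

Let $d(w)$ be the orthogonal projection of $d$ onto $\ker\partial e(w)$. This vector field is $C^1$ near $\bar w$, and there
$$\nabla G_\zeta(w)^Td(w)+MG_\zeta(w)\ge\alpha\qquad(\zeta\in I).$$
In particular, MFCQ holds at all nearby feasible points.

**Lemma D.1.** *Every combination $\ell$ and every $w\in U$ satisfy*
$$|\ell|\le C\big(\|\nabla\ell(w)\|+\max\{\ell(w),0\}\big).$$

*Proof.* Multiply (10) by $\omega_j$ and sum. Since $e(\bar w)=0$ and $\partial e(\bar w)d=0$, we get
$$2\alpha\sum_j\omega_j\le\nabla\ell(\bar w)^Td+M\ell(\bar w).$$
Full rank of $\partial e(\bar w)$ gives $\|b\|\le C(\|\nabla\ell(\bar w)\|+\sum_j\omega_j)$. This proves the claim at $\bar w$. Replacing $\bar w$ by $w$ changes the right side of the claim by at most $C|\ell|\,\|w-\bar w\|$. For small $U$ this is absorbed by the left side. ∎

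**Lemma D.2.** *Let $w\in U$ and $c(x)\ge0$. Then $\|e(w)\|\le C\sqrt{\Delta(w)}$. For each $\tau\ge0$ below a fixed threshold, there is $w'\in\mathcal M$ with $c_i(x')\ge\tau$ for all $i$ and*
$$\|w'-w\|\le C\big(\sqrt{\Delta(w)}+\tau\big).$$

*Proof.* Put $h=\sqrt{\Delta(w)}$. By shrinking $U$, assume $\max\{h,\sqrt h\}\le R$. We first show that
$$\|e(w)\|\le Ch,\qquad G_\zeta(w)\ge-Ch\quad(\zeta\in Z).$$
This is clear if $h=0$, so let $h>0$. We have $p_\zeta(w)\ge-h^2$ for all $\zeta\in Z$. Taking $r=h$ and $\theta$ opposite to $e(w)$ in (5) gives the first bound.

For the second bound, fix $\theta$ and let $r$ minimize $\phi(s)=G_{(s,\theta)}(w)$ on $[-R,R]$. Replacing $\theta$ by $-\theta$ if necessary, assume $r\ge0$. Set
$$r_+=\max\{r,\sqrt h\},\qquad r_-=h/r_+\le r_+.$$
Then
$$\phi(r_+)\le\phi(r)+Ch,\qquad\phi(-r_-)\le\phi(r)+Cr_+^2.$$
If $r<R$, these follow from $\phi'(r)=0$ and $|\phi''|\le C$. If $r=R$, they follow from $r_+=R$ and boundedness of $\phi$.

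In the sum $r_-p_{(r_+,\theta)}+r_+p_{(-r_-,\theta)}$, the terms containing $e$ cancel. Dividing this sum by $r_+r_-(r_++r_-)$ and using $r_+r_-=h$, we obtain
$$-h\le\frac{r_+\phi(r_+)+r_-\phi(-r_-)}{r_++r_-}\le\phi(r)+Ch+Cr_+r_-.$$
Hence $\phi(r)\ge-Ch$, as claimed.

Since $e$ is a submersion, there is $w^0$ with $e(w^0)=0$ and $\|w^0-w\|\le Ch$. Then $G_\zeta(w^0)\ge-C_1h$ for all $\zeta\in I$ and some constant $C_1$. Let $w(s)$ be the integral curve of $d(\cdot)$ starting at $w^0$. Along it, $e=0$ and
$$\frac{d}{ds}\big[\exp(Ms)\,G_\zeta(w(s))\big]\ge\alpha.$$
Take $s=(C_1h+2\tau)/\alpha$. For small $U$ and $\tau$, the curve stays near $\bar w$ up to this time, and $\exp(Ms)\le2$. Thus $G_\zeta(w(s))\ge\tau$ for all $\zeta\in I$, and $w'=w(s)$ has the required properties. ∎

**Lemma D.3.** *There is $C_0>0$ such that, for all large $k\le\infty$, all $w,w'\in U$ and all $v\in D_k(w)$,*

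$$g_k(w')\ge g_k(w)+v^T(w'-w)-C_0(1+\|v\|)\|w'-w\|^2.\tag{11}$$

*Moreover, if $\chi$ is $C^1$ and $w\in U\cap\operatorname{dom}g_k$ is a local minimizer of $g_k+\chi$ on $\mathbb R^N$, then $-\nabla\chi(w)\in D_k(w)$.*

*Proof.* Let $k<\infty$ and write $v$ as in (3). By (N1), $\xi=-\sum_j\pi_j\nabla p_{\zeta_j}(w)$ for convex weights $\pi_j$ and indices with $p_{\zeta_j}(w)=-\Delta(w)$. By (5),
$$\ell=\lambda\sum_j\pi_jp_{\zeta_j}+\gamma^Tc$$
is a combination, with $b=\lambda\sum_j\pi_jr_j\theta_j$ and $\omega_j=\lambda\pi_jr_j^2$. It satisfies
$$\nabla\ell(w)=\nabla F(w)-v,\qquad\ell(w)=-\lambda\Delta(w)+\kappa\tau_k\le\kappa\tau_k.$$
Lemma D.1 gives $|\ell|\le C(1+\|v\|)$, however large $\lambda$ is.

Let $w'\in\operatorname{dom}g_k$. Convexity of $-\ln$, or complementarity when $\tau_k=0$, gives
$$(g_k-F)(w')-(g_k-F)(w)\ge\lambda\big(\Delta(w')-\Delta(w)\big)-\gamma^T\big(c(x')-c(x)\big).$$
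Since $\Delta(w')\ge-p_{\zeta_j}(w')$ for each $j$, we obtain

$$g_k(w')-g_k(w)\ge(F-\ell)(w')-(F-\ell)(w).\tag{12}$$

Taylor expansion of $F-\ell$ yields (11).

For $k=\infty$, (N2) supplies a combination with $\ell(w)=0$ and $\nabla\ell(w)=\nabla F(w)-v$. Lemma D.1 bounds its size as before. Inequality (12) holds because $\ell\ge0$ on $\mathcal M$, and (11) follows.

The last assertion follows from the definition of $\widehat N_{\mathcal M}$ if $k=\infty$, and from the chain rule if $\tau_k>0$. If $k<\infty$ and $\tau_k=0$, apply (N3). Suppose the objective multiplier vanishes. The construction above then gives $\nabla\ell(w)=0$ and $\ell(w)=-\lambda\mu_k\le0$. By Lemma D.1, $|\ell|=0$. Hence $\gamma=0$ and $\ell\equiv0$, so $\lambda=0$. This contradicts nontriviality of the multipliers. ∎

**Lemma D.4.** *Given $L\ge1$, there are open balls $W\subset Q\subset U$ centered at $\bar w$, and $\rho>0$, such that the following hold for all large $k\le\infty$.*

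1. *If $w\in W$ and $\|v\|\le L$, then $w+v/\rho\in Q$.*
2. *For $q\in Q$, the problem $E_k(q)=\min_{w\in U}\{g_k(w)+\frac\rho2\|w-q\|^2\}$ has a unique solution $P_k(q)$. The map $P_k$ is $2$-Lipschitz, and $\nabla E_k(q)=\rho(q-P_k(q))$. If $w\in U$ and $w+v/\rho\in Q$, then*
$$v\in D_k(w)\iff\nabla E_k(w+v/\rho)=v.\tag{13}$$
3. *Let $\nu(q)$ be the number of constraints $c_i$ that vanish at $P_\infty(q)$. For finite $k$, and with $0\ln0=0$, put*
$$H_k=E_k-E_\infty+\nu\,\tau_k\ln\tau_k,\qquad d_k=\|P_k-P_\infty\|.$$
*For each $q\in Q$ there is $C_q$ such that, for all $k$ beyond a threshold depending on $q$,*
$$|H_k(q)|\le C_q\,\varepsilon_k\Big(1+\ln\big(1+d_k(q)/\varepsilon_k\big)\Big).\tag{14}$$
*In particular, $E_k\to E_\infty$ pointwise.*

*Proof.* Shrink the radius $R_0$ of $U$ so that $16C_0R_0\le1$. Let $W$ and $Q$ have radii $R_0/8$ and $R_0/4$. Choose
$$\rho\ge\max\Big\{8C_0,\ \frac{8L}{R_0},\ \frac{16(\max_UF-\min_UF)}{R_0^2}\Big\}.$$
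Part 1 is immediate.

For part 2, note that $g_k\ge F-C\tau_k$ on $U$. Lemma D.2 at $\bar w$ gives points tending to $\bar w$ at which $g_k\le F(\bar w)+o(1)$. By lower semicontinuity the minimum is attained. Every minimizer $w$ satisfies, uniformly in $q\in Q$,
$$\frac\rho2\|w-q\|^2\le\frac{\rho R_0^2}{32}+\frac{\rho R_0^2}{16}+o(1).$$
For large $k$, it follows that $\|w-q\|\le R_0/2$ and $\|w-\bar w\|\le3R_0/4$. So $w$ is interior to $U$, and Lemma D.3 gives $\rho(q-w)\in D_k(w)$.

Conversely, let $w\in U$, $q\in Q$ and $v=\rho(q-w)\in D_k(w)$. Then $C_0(1+\|v\|)\le C_0+2C_0\rho R_0\le\rho/4$. By (11),
$$g_k(w')+\frac\rho2\|w'-q\|^2\ge g_k(w)+\frac\rho2\|w-q\|^2+\frac\rho4\|w'-w\|^2\qquad(w'\in U).$$
Thus $w$ is the unique minimizer. Adding this inequality for two points $q,q'$ gives
$$\tfrac12\|P_k(q)-P_k(q')\|^2\le(q-q')^T\big(P_k(q)-P_k(q')\big),$$
so $P_k$ is $2$-Lipschitz. Testing each of the two minimization problems with the other's solution, and using continuity of $P_k$, gives the formula for $\nabla E_k$. Equivalence (13) follows.

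For part 3, fix $q$. If $\tau_k=0$, omit the logarithmic terms below. Apply Lemma D.2 to $P_\infty(q)$ with $\tau=\tau_k$. The resulting point lies in $\mathcal M\cap U$, within $C\tau_k$ of $P_\infty(q)$. At this point, the $\nu(q)$ formerly active constraints are at least $\tau_k$, and the others are bounded away from zero. Using it as a test point gives
$$H_k(q)\le C_q\tau_k.$$

Next apply Lemma D.2 to $P_k(q)$ with $\tau=0$. It gives a point of $\mathcal M\cap U$ within $C\sqrt{\mu_k}$ of $P_k(q)$. Therefore
$$F(P_k(q))+\frac\rho2\|P_k(q)-q\|^2\ge E_\infty(q)-C\sqrt{\mu_k}.$$
The first barrier term in (2) is nonnegative. At $P_k(q)$, the constraints that are active at $P_\infty(q)$ are at most $C(d_k(q)+\varepsilon_k)$, and the others are at most $C$. Hence
$$H_k(q)\ge-C\varepsilon_k-\nu(q)\,\tau_k\ln\frac{d_k(q)+\varepsilon_k}{\tau_k}.$$
Since $\tau_k\le\varepsilon_k$ and $\tau_k\ln(\varepsilon_k/\tau_k)\le\varepsilon_k$, estimate (14) follows. Its right side tends to zero because $d_k\le2R_0$. Thus $E_k(q)\to E_\infty(q)$. ∎

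**Lemma D.5.** *Let $Q$ be an open ball. Let $h_k(q)$ be definable jointly in $(q,k)$, with a finite limit $h_\infty(q)$ for each $q\in Q$. Then there is a relatively closed definable null set in $Q$ outside which every point has a neighborhood with the following properties. The function $h_\infty$ and all late $h_k$ are $C^2$ there, and $h_k\to h_\infty$ uniformly together with the first two derivatives.*

*Proof.* The points with such a neighborhood form an open definable set. By (O2), it suffices to show that every ball in $Q$ meets this set. By (O4), we may pass to a smaller ball on which $h_\infty$ and all late $h_k$ are $C^2$.

We prove two claims about a definable family $\phi_k$ of continuous functions that tends to zero pointwise on a ball.

*(i) The convergence is uniform on a smaller ball.* For each integer $j$, consider the set of $q$ for which $k\mapsto|\phi_k(q)|$ is nonincreasing on $[j,\infty)$. These sets are closed, and by (O1) they cover the ball. By Baire's theorem, one of them contains a closed ball. Dini's theorem applies on that ball.

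*(ii) If the $\phi_k$ are $C^1$, then $\partial_i\phi_k\to0$ pointwise on a smaller ball.* By (O1), $\partial_i\phi_k(q)$ has a limit in $[-\infty,\infty]$. The definable set where this limit is nonzero is covered by the countably many closed sets
$$\{q:\ \pm\,\partial_i\phi_k(q)\ge1/j\ \text{ for all }k\ge j\}.$$
None of them contains a ball, since integration along a coordinate segment would contradict $\phi_k\to0$. By Baire's theorem, the set where the limit is nonzero has empty interior. By (O2) it is nowhere dense, which proves (ii).

Apply (ii) to $h_k-h_\infty$ in each coordinate, and then to each of its first derivatives. Then apply (i) to $h_k-h_\infty$ and to all its derivatives of order one and two. After these finitely many reductions of the ball, the convergence holds in $C^2$. ∎
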